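# Counting and Optimizing up to the Threshold in Symmetric and Moderately Biased 1-in-K Satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random 1-in-$K$ satisfiability, with literals negated with probability $\epsilon$, is easy to decide on part of its phase diagram. We ask whether the whole solution space is tractable there. We treat $\epsilon=1/2$ for $K\ge3$, and $\min\{0.497,(2/K)^{1/3}\}\le\epsilon\le1/2$ for $K\ge4$. For these parameters we prove that the SAT/UNSAT threshold is the unit-clause connectivity $1/(2(K-1)\epsilon(1-\epsilon))$. At every fixed smaller connectivity, with high probability, polynomial-time algorithms approximately count and sample the solutions, and exactly optimize any linear cost chosen independently of the formula. The entropy is given by the replica-symmetric formula. For $K=3$, $\epsilon=1/2$ and bounded i.i.d. costs, the optimum has a closed form as a sum over the trees of an Erdős–Rényi graph. The case $K=3$, $\epsilon<1/2$ remains open.

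## I. Introduction and motivation

The 1-in-$K$ SAT problem is NP-complete for $K\ge3$ [1], yet some of its random ensembles have an exactly known threshold. Achlioptas, Chtcherba, Istrate and Moore located it for symmetric negations [2]. Raymond, Sportiello and Zdeborová introduced a negation probability $\epsilon$ and showed that, for $K=3$ and $\epsilon\ge0.2726$, unit-clause methods work on both sides of the threshold [3]. They noted that their argument meets a difficulty when $K>3$.

The Easy-SAT phase of [3] is one where a single solution can be found quickly. Its solution space need not be simple: the same paper finds numerically that the replica-symmetric (RS) solution is unstable in part of that phase. We therefore ask a stronger question. *Can one count the solutions, sample them, and find the best one, at every connectivity where solutions exist?*

For random $k$-SAT with large $k$, the known algorithms stop before the threshold. Sampling reaches the reconstruction point [4, 5], and counting reaches the condensation point [6]. For random 2-SAT, the RS entropy is proved throughout the satisfiable phase [7]. We know of no earlier NP-complete satisfiability ensemble with a linear number of clauses for which the three tasks are known to be polynomial up to the threshold.

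We show that $\epsilon$–1-in-$K$ SAT is such an ensemble, for the parameters stated in the abstract. Extremal boundary conditions and contraction by sign symmetry appear in [7]. Biased signs destroy that symmetry, and our main new tool is a transfer inequality that replaces it. The inequality gives the exact unit-clause growth rate, uniformly in the external fields.

Our exact recursion is the one for matchings and hypergraph matchings [8, 9, 10], truncated as in Weitz's method [11]. Summing errors over paths follows [12], adding clauses one at a time is also used in [4, 5, 6], and the sampler is in the recursive style of [13]. Optimization through correlation decay on sparse random graphs goes back at least to [14].

### A. The model

There are $N$ spins $s_i=\pm1$ and $M=\lfloor\gamma N/K\rfloor$ independent clauses. A clause has $K$ slots, filled by distinct uniformly random variables. Each slot has an independent sign $J$, equal to $-1$ with probability $\epsilon\in(0,1/2]$. Its literal is true when $Js_i=1$. A solution makes exactly one literal true in each clause.

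We write $F_m$ for the first $m$ clauses and $F=F_M$. Given fields $h_i$, put

$$Z=\sum_{s\ \text{solution}}\exp\Big(\sum_i h_is_i\Big),\tag{1}$$

and call the associated probability law the Gibbs measure. Set

$$\lambda=2\epsilon(1-\epsilon),\qquad \gamma_{\rm uc}=\frac1{(K-1)\lambda},\qquad \mu=\frac{\gamma}{\gamma_{\rm uc}}.\tag{2}$$

Note that $\gamma_{\rm uc}$ is at least twice the percolation point $1/(K-1)$ of the factor graph.

The pair $(K,\epsilon)$ is **admissible** if $K\ge3$ and $\epsilon=1/2$, or if $K\ge4$ and $\min\{0.497,(2/K)^{1/3}\}\le\epsilon\le1/2$. Thus each fixed $\epsilon$ is admissible for all large $K$. "W.h.p." means with probability tending to one as $N\to\infty$.

### B. Main results and the paper organization

**Theorem 1.** *Let $(K,\epsilon)$ be admissible. Then $F$ is w.h.p. satisfiable for $\gamma<\gamma_{\rm uc}$ and w.h.p. unsatisfiable for $\gamma>\gamma_{\rm uc}$.*

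For $\epsilon=1/2$ this is the result of [2].

**Theorem 2.** *Let $(K,\epsilon)$ be admissible and fix $\gamma<\gamma_{\rm uc}$. Take any rational fields $h_i$ and integer costs $w_i$, chosen independently of $F$. W.h.p., for every $\xi\in(0,1/2]$:*

- *(a) a deterministic algorithm computes $\ln Z$ within $\xi$;*
- *(b) a randomized algorithm samples the Gibbs measure within total variation distance $\xi$;*
- *(c) a deterministic algorithm finds a solution that maximizes $\sum_iw_is_i$.*

*The running times are polynomial in $N$, $1/\xi$ and the bit length of the input. The exponent depends only on $K,\epsilon,\gamma$.*

**Theorem 3.** *Let $(K,\epsilon)$ be admissible, let $\gamma<\gamma_{\rm uc}$, and let the $h_i$ be bounded i.i.d. copies of $h$, independent of $F$. The equation*

$$H\overset{d}{=}h-\frac12\sum_{a=1}^{{\rm Poiss}(\gamma)}J_a\ln\sum_{j=1}^{K-1}e^{2J_{aj}H_{aj}},\tag{3}$$

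*with independent signs and independent copies $H_{aj}$ of $H$, has a unique solution among laws on $\mathbb R$. In probability,*

$$\frac{\ln Z}N\to\mathbb E\ln(2\cosh h)+\frac1K\int_0^\gamma\mathbb E\ln\frac{\sum_{j=1}^Ke^{2J_jH_j}}{\prod_{j=1}^K(1+e^{2J_jH_j})}\,d\gamma',\tag{4}$$

*where the $H_j$ are independent solutions of (3) at connectivity $\gamma'$.*

For $K=3$ and $h=0$, equation (3) is the soft-field equation of [3].

**Theorem 4.** *Let $K=3$, $\epsilon=1/2$ and $\gamma<1$. Let the $w_i$ be bounded, i.i.d. and independent of $F$. In probability,*

$$\frac1N\max_{s\ \text{solution}}\sum_iw_is_i\ \to\ \Phi(\gamma)=\sum_{k\ge1}\frac{k^{k-2}\gamma^{k-1}e^{-k\gamma}}{k!}\,\mathbb E\,|\pm w_1\pm\dots\pm w_k|,\tag{5}$$

*where the signs $\pm$ are fair and independent.*

The coefficients in (5) are the densities of tree components in the Erdős–Rényi graph of mean degree $\gamma$, although the factor graph has a giant component as soon as $\gamma>1/2$. Taking $w_i=-1$, the least fraction of true variables in a solution is $(1-\Phi)/2$. This tends to about $0.219$ at the threshold.

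Section II studies the cavity equations on trees. Section III transfers them to a given formula and proves Theorem 2. Section IV proves Theorems 3 and 4. Appendix A proves the path estimate used in Section III. Appendix B proves Theorem 1, using Section II only.

Except in Appendix B.1, $(K,\epsilon)$ is admissible and $\mu<1$.

## II. Cavity equations on the tree

### A. The soft-field recursion

Consider the random tree in which each variable has ${\rm Poiss}(\gamma)$ child clauses and each clause has $K-1$ child variables. Signs are as above, and fields are i.i.d. with an arbitrary law $\nu$. All bounds in this section are uniform in $\nu$ and hold also at smaller connectivities.

Let $R=e^{2H}$ be the odds that a variable equals $+1$ in its own subtree. Let $Y=R^J$ be the odds of its literal in the parent clause. Then

$$m_a=\sum_{j=1}^{K-1}Y_j,\qquad R=e^{2h}\prod_am_a^{-J_a}.\tag{6}$$

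The message $m_a$ is the odds that clause $a$ gives to its parent's literal being false.

A *boundary condition* prescribes $R\in(0,\infty)$ at the variables of depth $t$. A *monomial* is a product of root odds of independent trees, with exponents $\pm1$. It is monotone in each boundary value, in a direction determined by the signs.

We write $z_t^+$ and $z_t^-$ for the supremum and infimum of a monomial $z$. They are reached by sending each boundary value to $0$ or $\infty$. In this limit, maximized quantities lie in $(0,\infty]$ and minimized ones in $[0,\infty)$, so no indeterminate form occurs. Freezing the boundary spins to a feasible configuration is a limit of boundary conditions, so it gives root odds in $[R_t^-,R_t^+]$.

We use the test functions $\varphi_u(y)=y/(u+y)$, $u>0$. They satisfy

$$\varphi_u(W+y)=\varphi_u(W)+\frac u{u+W}\,\varphi_{u+W}(y),\qquad \varphi_u(1/y)=1-\varphi_{1/u}(y).\tag{7}$$

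### B. A transfer inequality

Put $\rho=(1-\epsilon)/\epsilon$ and $q=\epsilon e^{-\gamma}$. An *environment* is a family $(J_j,Y_j)$, $1\le j\le K-1$, with $Y_j\in(0,\infty)$, that is i.i.d. given an auxiliary variable $x$ and satisfies:

1. $\mathbb P(J_j=-1\mid x)=\epsilon$;
2. $\mathbb P(Y_j\ge1\mid x)\ge q$ and $\mathbb P(Y_j\le1\mid x)\ge q$;
3. $\mathbb E\,g(1/Y_j)\le\rho\,\mathbb E\,g(Y_j)$ for all $g\ge0$.

Literal odds computed from (6) with boundary values $1$ at depth $t\ge1$ form an environment. Condition 2 comes from childless variables, and condition 3 from flipping $J_j$.

Let $W=Y_2+\dots+Y_{K-1}$. Let $\alpha$ be the probability that a fresh sign is opposite to $J_1$. Then $\alpha\in\{\epsilon,1-\epsilon\}$, $\mathbb E\alpha=\lambda$, and $\alpha$ is independent of $W$. Define

$$(\mathcal Tg)(u)=\mathbb E\Big[\frac u{u+W}\big(\alpha\,g(v)+(1-\alpha)\,g(1/v)\big)\Big],\qquad v=\frac{u+W}{Y_1},\tag{8}$$

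and $p(u)=\mathbb E[u/(u+W)]$.

**Lemma 1.** *Each environment has a function $V$, with $p\le V\le1$, such that $\mathcal TV'\le\lambda V$ whenever $V'$ is the function of any environment.*

*Proof.* Put $k=1-p=\mathbb E\varphi_u(W)$ and $\eta=(1-2\epsilon)/((K-2)\epsilon(1-\epsilon))$. We first show that

$$p(1/v)\le c\,k(v)\quad\text{for } v\ge1,\qquad c=\frac{2\epsilon^2(1-\eta)}{1-\epsilon}.\tag{9}$$

Let $n(v)=\mathbb E\varphi_v(Y_1)$. We always have $k\ge n$, and

$$p(1/v)=\mathbb E\frac1{1+vW}\le\mathbb E\varphi_v(1/Y_2)\le\rho\,n(v).$$

This proves (9) for $\epsilon=1/2$.

Suppose $K\ge4$ and $\epsilon\ge0.497$. Then $\gamma<0.667$, $q\ge1/4$, $\eta\le0.013$ and $c>0.96$. If $Y_2\le1\le v$, then (7) gives $\varphi_v(Y_2+Y_3)\ge\varphi_v(Y_2)+\varphi_v(Y_3)/4$. Hence $k\ge(1+q/4)n$, and $p(1/v)/k(v)\le16\rho/17<0.96$.

Suppose finally that $K\epsilon^3\ge2$, so that $K\ge16$. Then $\gamma\le2/15$, $q\ge7\epsilon/8$ and $\eta\le1/7$. It follows that

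$$(K-1)q\ge1.64\,\epsilon^{-2},\qquad (1-q)^{K-3}\le e^{-1.42/\epsilon^2}\le0.03\,\epsilon^3.$$

Let $B$ count the indices $j\ge2$ with $Y_j\ge1$. Given $x$, it dominates ${\rm Bin}(K-2,q)$. For $B\ge1$ we have $1/(1+vB)\le2\varphi_v(1)/(1+B)$. Splitting on whether $B=0$ gives

$$p(1/v)\le\frac{2\varphi_v(1)}{(K-1)q}+\rho(1-q)^{K-3}n(v).$$

Also $k(v)\ge\varphi_v(1)\,\mathbb P(B\ge1)\ge0.996\,\varphi_v(1)$. Thus $p(1/v)/k(v)\le1.3\,\epsilon^2<c$, which completes the proof of (9).

Now set

$$V=\min\{1-(1-\eta)k,\ p/(2\epsilon)\}.$$

Clearly $p\le V\le1$. For $v\ge1$, use the first entry of the minimum at $v$ and the second at $1/v$. Since $(1-\alpha)/\alpha\le\rho$, inequality (9) gives $\alpha V'(v)+(1-\alpha)V'(1/v)\le\alpha$. For $v<1$ the same argument gives the bound $1-\alpha$.

Both bounds are at most $1-\epsilon$, so $\mathcal TV'\le(1-\epsilon)p=\lambda p/(2\epsilon)$. Since $1-\alpha\le\alpha+1-2\epsilon$, we also get

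$$\mathcal TV'(u)\le\lambda p(u)+(1-2\epsilon)\,\mathbb P(Y_1>u+W).$$

At most one of the $K-1$ exchangeable variables can exceed $u$ plus the sum of the others. Therefore

$$\mathbb P(Y_1>u+W)\le\frac{\mathbb P(\max_{j\ge1}Y_j>u)}{K-1}\le\frac{\mathbb P(\max_{j\ge2}Y_j>u)}{K-2}\le\frac{2k(u)}{K-2}.$$

By the choice of $\eta$, this gives $\mathcal TV'\le\lambda(p+\eta k)=\lambda(1-(1-\eta)k)$. ∎

### C. Loss of the boundary condition

**Lemma 2.** *For a monomial $z$ in $n$ trees, and all $u>0$ and $t\ge1$,*

$$\mathbb E\big[\varphi_u(z_t^+)-\varphi_u(z_t^-)\big]\le n\,\mu^t/\lambda^2.\tag{10}$$

*Proof.* Restrict the boundary values to $[1/\Lambda,\Lambda]$, and let $\Lambda\to\infty$ at the end. Let $m_t^\pm$ be the extreme messages of a clause, and put $d_t(u)=\mathbb E[\varphi_u(m_t^+)-\varphi_u(m_t^-)]$.

We interpolate between $m_{t+1}^-$ and $m_{t+1}^+$. Each clause one level down takes the extreme that raises the top message with probability $x$, and the other extreme otherwise. With $x$ uniform on $[0,1]$, the resulting pairs $(J_j,Y_j)$ form an environment. Condition 3 follows from the substitution $(J,x)\mapsto(-J,1-x)$.

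At each child variable, the raising and lowering clauses are Poisson with intensities $\gamma x$ and $\gamma(1-x)$. So the $x$-derivative of the expected test function is $(K-1)\gamma$ times the mean difference between attaching a raising and a lowering clause to the first child. The attached clause multiplies $Y_1$ by its message with probability $\alpha$, and by the inverse otherwise. Integrating over $x$ and using (7),

$$d_{t+1}=(K-1)\gamma\,\mathcal Td_t.$$

Since $d_1\le1$, we have $d_2\le(K-1)\gamma p\le(\mu/\lambda)V$. Lemma 1 and induction give $\sup_ud_t(u)\le\mu^{t-1}/\lambda$.

Finally, pass from $z_t^-$ to $z_t^+$ by changing the clauses at the roots one at a time. There are $n\gamma$ of them on average, and each contributes at most $\sup_ud_t(u)$. ∎

Letting $u\to\infty$ and $u\to0$ in (10) shows that $\mathbb P(R_t^+=\infty)$ and $\mathbb P(R_t^-=0)$ are at most $\mu^t/\lambda^2$. The nested intervals $[R_t^-,R_t^+]$ therefore shrink almost surely to a point of $(0,\infty)$. This point solves (3). Any solution of (3) can serve as an i.i.d. boundary condition, so the solution is unique.

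### D. Contraction along a chain

For a nonconstant map $f(z)=(az+b)/(cz+d)$ with nonnegative coefficients, let $\kappa(f)=1-\inf f/\sup f$, with extremes over $z>0$. This is a variant of Birkhoff's contraction coefficient [15]. It is unchanged by scaling or inverting the argument or the value. When $ad-bc=1$,

$$\kappa(f)=\frac1{ad},\qquad f^\#(z):=\frac{zf'(z)}{f(z)}=\frac1{(a+b/z)(d+cz)}\le\kappa(f).\tag{11}$$

Multiplying matrices shows that $\kappa(f\circ g)\le\kappa(f)\kappa(g)$.

A *block* is a row of $\ell$ clauses in which consecutive clauses share a variable. Its *sources* are the $\ell-1$ shared variables and the $K-2$ side variables of each clause. Hang an independent tree from each source. Along the row, (6) reads

$$m_i=y_i+W_i,\qquad y_i=Y_i\,m_{i+1}^{e_i}.\tag{12}$$

Here $W_i$ is the sum of the side literal odds, $Y_i$ comes from the tree of the shared variable, and $e_i=+1$ exactly when that variable has opposite signs in its two clauses. The *block map* $f$ sends $y_\ell$ to $m_1$.

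Put $o_i=e_1\cdots e_{i-1}$ and $T_i=W_i^{o_i}\prod_{j<i}Y_j^{o_j}$. Up to scaling and inversion,

$$f=E_1\circ\dots\circ E_\ell,\qquad E_i(z)=\begin{cases}z+T_i&o_i=+1,\\ (1/z+1/T_i)^{-1}&o_i=-1.\end{cases}\tag{13}$$

**Lemma 3.** *With boundary values $1$ at depth $t\ge1$, we have $\mathbb E\kappa(f)\le\ell^4\lambda^{\ell-3}$.*

*Proof.* Fix $i$. Let $g=E_1\circ\dots\circ E_{i-1}$, and let $z_0<z_1$ be the images of $0$ and $\infty$ under $E_{i+1}\circ\dots\circ E_\ell$. Define

$$A_i=\varphi_{T_i}(z_1)-\varphi_{T_i}(z_0),\qquad B_i=g^\#(T_i).$$

We claim that $\kappa(f)\le\ell^3\sum_iA_iB_i$. As $o_1=+1$, the number $f(0)$ is positive and finite. It is homogeneous of degree one in $(T_1,\dots,T_\ell)$. By Euler's identity, some $i$ satisfies

$$\frac1\ell\le\frac{\partial\ln f(0)}{\partial\ln T_i}=\pi\,g^\#(E_i(z_0)),$$

where $\pi=T_i/(T_i+z_0)$ if $o_i=+1$, and $\pi=z_0/(T_i+z_0)$ otherwise. Both factors are at most $1$, so both are at least $1/\ell$.

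Now $E_i(z_0)$ equals $T_i/\pi$ or $\pi T_i$, so (11) gives $B_i\ge\ell^{-2}$. Direct calculation in the two cases gives $A_i\ge\pi\,\kappa(E_i\circ\dots\circ E_\ell)\ge\kappa(f)/\ell$. This proves the claim.

Deleting clause $i$ leaves two arms, of $\ell-i$ and $i-1$ clauses. Each arm sends literal odds $y$ into clause $i$. The number $A_i$ is the oscillation of $\varphi_{W_i}(y)$ as the input at the far end of the first arm varies.

The number $B_i$ is the same oscillation for the second arm. To see this, let $N_{sT}$ and $N_{sF}$ be the weights of that arm when its far spin is $s$ and the literal in clause $i$ is true or false. Both quantities equal

$$\frac{W_i\,|\det N|}{(N_{+T}+W_iN_{+F})(N_{-T}+W_iN_{-F})}.$$

Let $D_k(u)$ be the mean oscillation of $\varphi_u$ of the message sent by a row of $k$ clauses. By (7) and (12), $D_1=p$ and $D_{k+1}=\mathcal TD_k$. Lemma 1 gives $D_k\le\lambda^{k-1}$. The two arms and $W_i$ are independent, so $\mathbb EA_iB_i\le\lambda^{\ell-3}$. ∎

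## III. Cavity equations on a given formula

### A. An exact recursion

Call the variables and clauses of a formula its *elements*. The *tile* $S_\sigma$ of a literal $\sigma$ consists of its variable and the clauses containing $\sigma$. Give it weight $\omega_\sigma=e^{\pm h_i}$, according to the sign of $\sigma$. Solutions are exactly the partitions of the elements into tiles.

To keep every partition function positive, we allow uncovered elements, each with weight $\theta>0$. For a set $U$ of elements, let $Z_\theta(U)$ be the total weight of packings by tiles contained in $U$, and let $\mathbb P_U$ be the corresponding law.

Put $r(U,e)=Z_\theta(U\setminus e)/Z_\theta(U)$. Splitting according to how $e$ is covered gives

$$\frac1{r(U,e)}=\theta+\sum_{\sigma:\ e\in S_\sigma\subseteq U}\omega_\sigma\prod_jr(U_j,f_j),\qquad U_j=U\setminus\{e,f_1,\dots,f_{j-1}\},\tag{14}$$

where $f_1,f_2,\dots$ list $S_\sigma\setminus e$. We call the summands, including $\theta$, the *options* of the node $(U,e)$.

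When $e$ is a clause, we list the variable first. Writing $m=1/r$ at clauses, the option of $\sigma$ is then

$$y_\sigma=\frac{\omega_\sigma\prod_{b\ni\sigma,\ b\ne e}m_b^{-1}}{\theta+\omega_{\bar\sigma}\prod_{b\ni\bar\sigma}m_b^{-1}}.\tag{15}$$

The second term of the denominator is absent if $S_{\bar\sigma}$ is not contained in the current set. When no tile is missing and $\theta=0$, we recover (6).

Now work in $F_m$, and call the $K$ variables of clause $m+1$ the *roots*. Let $Q_m(\theta)$ be the probability that the roots are covered by tiles that satisfy clause $m+1$. If $F_m$ is satisfiable, then

$$Q_m(\theta)\to Q_m:=Z(F_{m+1})/Z(F_m)\qquad(\theta\to0).$$

The quantity $Q_m(\theta)$ is a sum over at most $K$ patterns of disjoint tiles. Each term is a product of tile weights and ratios $r$, obtained by deleting the elements of these tiles one by one, roots first. Expanding by (14) gives an expression tree built from sums, products and reciprocals.

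Every option $y_\sigma$ of a clause in this tree is indexed by a path $P=(v_0,a_1,v_1,\dots,a_n,v_n)$ from a root, with distinct variables and clauses. Each path occurs at most $2K$ times. *Truncating at depth $L$* means making the options with $n=L$ into leaves. With everything else fixed, the value of a node depends on any one descendant through a map of the kind considered in (11).

### B. The sum over paths

Given $\ell$ and $t$, cut the first $n-t$ clauses of a path of length $n$ into as many consecutive blocks of $\ell$ clauses as fit.

**Proposition 4.** *There are $\ell,t\ge1$, $C$, $\delta>0$ and $\zeta<1$, depending only on $K,\epsilon,\gamma$, with the following property for large $N$, all $m<M$, and any fixed roots and fields. One can attach a number $\kappa_B\in[\lambda^\ell,1]$ to every block of every path so that:*

- *(i) for all small enough $\theta$, every truncation depth $L\ge n$ and all positive leaf values, the map across $B$ has $\kappa\le\kappa_B$;*
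- *(ii) the products $\kappa(P)=\prod_B\kappa_B$ satisfy $\mathbb E\sum_{|P|=n}\kappa(P)\le C\zeta^n$ for $n\le\delta N$.*

The proof is in Appendix A. The expected number of paths of length $n$ is at most $K((K-1)\gamma)^n\le K\lambda^{-n}$. By Markov's inequality and Theorem 1, w.h.p. $F$ is satisfiable and, for all $m<M$ and $n\le\delta N$,

$$\sum_{|P|=n}\kappa(P)\le N^2\zeta^{n/2},\qquad \#\{P:|P|=n\}\le N^2(2/\lambda)^n.\tag{16}$$

We assume this event for the rest of the section.

### C. Counting and optimization

Take $L=\lceil C'\ln(N/\xi)\rceil$ with $C'$ large. If $L>\delta N$, exhaustive enumeration is polynomial in $N/\xi$. Otherwise, truncate at depth $L$ and set the leaves to $1$, obtaining $\hat Q_m(\theta)$.

Change the leaves one at a time from their true values to $1$. Each change moves the logarithm of the expression by at most $-\ln(1-\kappa(P))\le2\kappa(P)$. Hence, for small $\theta$,

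$$|\ln\hat Q_m(\theta)-\ln Q_m(\theta)|\le4KN^2\zeta^{L/2}\le\frac{\xi}{2M}.$$

The same bound holds for the limits $\hat Q_m$ and $Q_m$ as $\theta\to0$.

The expression contains no subtraction. We can therefore compute $\hat Q_m$ by storing at each node only its leading term $c\theta^k$, as the pair $(k,\ln c)$. Each operation is 1-Lipschitz in the logarithm of each argument, so polynomial precision suffices. By (16) the tree has polynomial size. Since

$$\ln Z=\sum_i\ln(2\cosh h_i)+\sum_{m<M}\ln Q_m,\tag{17}$$

part (a) of Theorem 2 follows.

For part (c), put $w_i'=2^Nw_i+2^{i-1}$ and $h_i=(N+2)w_i'$. Let $O$ be the maximum of $\sum_iw'_is_i$ over solutions. Then

$$0\le\ln Z-(N+2)O\le N\ln2,$$

so part (a) determines the integer $O$. The last $N$ bits of $(O+\sum_iw_i')/2$ list the true variables of the maximizer. This solution also maximizes $\sum_iw_is_i$.

### D. Sampling

We define two mutually recursive procedures, first with exact probabilities and $\theta>0$.

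- **Add**$(U,e)$ turns a sample of $\mathbb P_{U\setminus e}$ into a sample of $\mathbb P_U$. It chooses an option of (14) with probability proportional to its value. If it chooses $\theta$, it stops. If it chooses $\sigma$, it calls Remove$(U_j,f_j)$ for increasing $j$ and then inserts $S_\sigma$.
- **Remove**$(U,e)$ does the reverse. If $e$ is uncovered, it stops. Otherwise it deletes the tile covering $e$ and calls Add$(U_j,f_j)$ for decreasing $j$.

Both are correct by induction on $|U|$, because conditioning $\mathbb P_U$ on a tile $S$ leaves the law $\mathbb P_{U\setminus S}$.

To pass from $F_m$ to $F_{m+1}$, choose a pattern with probability proportional to its term in $Q_m(\theta)$. Remove the elements of its tiles and insert those tiles. In the limit $\theta\to0$, this turns the Gibbs measure of $F_m$ into that of $F_{m+1}$.

The calls follow the expression tree. A node is visited with probability equal to the product of the option probabilities above it. This product is the absolute logarithmic derivative of $Q_m$ with respect to the node. By (11), it is at most the product of $\kappa_B$ over the blocks above the node.

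The algorithm uses the $\theta\to0$ limits of the truncated option probabilities, and gives up if it reaches a leaf. We couple it with the exact procedure and bound the probability of a first discrepancy at each node.

At a given node, the two option laws differ in total variation by at most twice the sum, over the leaves below, of $\kappa$ of the map from that leaf to its option. Multiplying by the probability of visiting the node recovers every factor of $\kappa(P)$ except at most one, and that factor is at least $\lambda^\ell$. A path has $O(L)$ nodes. The probability of a discrepancy, or of reaching a leaf, is therefore

$$O\Big(L\sum_{|P|=L}\kappa(P)\Big),$$

which is at most $\xi/(2M)$ for $C'$ large. Starting from independent spins for $F_0$ proves part (b). ∎

## IV. Entropy and ground state

### A. The replica-symmetric formula

We prove (4) using (17). Put $X_m=-\ln Q_m\ge0$. Because the constraints are hard, we must first exclude rare but very large values of $X_m$.

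Take $\xi=1/2$ in Section III C. At each sum in the truncated expression, use

$$\ln\sum_jy_j=\sum_jp_j\ln y_j-\sum_jp_j\ln p_j,\qquad p_j=\frac{y_j}{\sum_iy_i}.$$

Unrolling gives $\ln\hat Q_m(\theta)=A(\theta)\ln\theta+B(\theta)$. Here $A$ is a bounded rational function of $\theta$. The term $B$ collects the local entropies and the numbers $\ln\omega_\sigma$, each multiplied by the logarithmic derivative of $\hat Q_m$ with respect to its node.

If $\hat Q_m$ is positive and finite, then $A(0)=0$, so $A(\theta)\ln\theta\to0$. The fields are bounded, so (11) and Proposition 4 give, w.h.p. for all $m$,

$$X_m\le\bar X_m:=C''\Big(1+\sum_{n\le L}\sum_{|P|=n}\kappa(P)\Big).$$

The variables $\bar X_m$ are uniformly integrable. Indeed, the terms with $n>n_0$ have total mean $O(\zeta^{n_0})$, and the number of shorter paths has bounded second moment.

Next fix $t$. Suppose the depth-$t$ neighbourhoods of the roots in $F_m$ are disjoint trees. Conditioning on all spins outside their interiors makes the roots independent. Thus $Q_m$ lies between the extremes of

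$$G(Y_1,\dots,Y_K)=\frac{\sum_jY_j}{\prod_j(1+Y_j)}$$

over the product of the extremal intervals. The function $G$ extends continuously to $[0,\infty]^K$.

When $Km/N\to\gamma'$, these neighbourhoods converge to independent trees of connectivity $\gamma'$. The neighbourhoods for two different clauses are asymptotically independent. Hence averages over $m$ of bounded functions of the neighbourhoods converge in probability. Letting $t\to\infty$ and using Lemma 2, we obtain for every $T$

$$\frac1N\sum_{m<M}\min(X_m,T)\ \to\ \frac1K\int_0^\gamma\mathbb E\min(-\ln G,T)\,d\gamma'.$$

Uniform integrability bounds the right side uniformly in $T$ and allows us to remove the cutoff. This proves Theorem 3. ∎

### B. A closed form in the symmetric ensemble

Let $K=3$, $\epsilon=1/2$ and $h_i=\beta w_i$. The optimum in (5) differs from $\beta^{-1}\ln Z$ by at most $N\beta^{-1}\ln2$. It therefore suffices to evaluate (4) up to terms that stay bounded as $\beta\to\infty$.

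The literal field $U=JH$ is symmetric. By (3) it satisfies

$$U\overset d=\pm\beta w+\sum_{a=1}^{{\rm Poiss}(\gamma)}\pm\tfrac12\ln\big(e^{2U_{a1}}+e^{2U_{a2}}\big).$$

Each summand is within $\frac12\ln2$ of $\pm\max(U_{a1},U_{a2})$. By symmetry, this is a fair choice between the maximum and the minimum of two copies of $U$. It therefore has the law of $U$ itself.

Let $S$ be the sum of independent copies of $\pm w$ over a ${\rm Poiss}(\gamma)$ Galton–Watson tree. Iterate the recursion from $U=0$, and compare it with $\beta S$ cut at the same depth. The Wasserstein distances satisfy $D_{t+1}\le\gamma(D_t+\frac12\ln2)$, with $D_0=0$. In the limit, $U$ and $\beta S$ can be coupled with $\mathbb E|U-\beta S|=O(1)$, uniformly in $\beta$.

The integrand of (4) is $\mathbb E[2\max_jU_j-2\sum_j(U_j)_+]+O(1)$. For three numbers, $\max-\min=\frac12\sum_{i<j}|U_i-U_j|$. Using symmetry again, the limiting optimum equals

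$$\mathbb E|w|+\int_0^\gamma\Big(\tfrac12\mathbb E|S+S'|-\mathbb E|S|\Big)\,d\gamma',\tag{18}$$

where $S'$ is an independent copy of $S$.

Let $t_k=k^{k-2}\gamma^{k-1}e^{-k\gamma}/k!$. The Galton–Watson tree has $k$ vertices with probability $kt_k$. Counting labelled trees with a marked edge gives $\frac12\sum_{i+j=k}(it_i)(jt_j)=(k-1)t_k/\gamma$. Hence

$$\frac{dt_k}{d\gamma}=\frac12\sum_{i+j=k}(it_i)(jt_j)-kt_k.$$

So $\Phi'$ is the integrand of (18), and $\Phi(0)=\mathbb E|w|$. Termwise differentiation is valid because $t_k$ decays exponentially for $\gamma<1$. This proves Theorem 4. ∎

## V. Discussion and conclusions

For admissible parameters, the unit-clause line is the threshold for existence of solutions, and counting, sampling and optimization are polynomial at every fixed connectivity below it. Exact optimization comes from the uniformity of Lemma 1 in the fields, which allows us to take them exponentially large.

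We have not optimized the constants in the admissible range. For $K=3$ our proof of (9) has no slack at $\epsilon=1/2$, and it gives nothing for $\epsilon<1/2$. We therefore neither confirm nor refute the numerical suggestion of [3] that the RS solution stays stable up to the threshold for $\epsilon$ above about $0.33$. Our running-time exponent diverges as $\gamma\to\gamma_{\rm uc}$. The results do not cover costs chosen after seeing the formula.

## Appendix A: Proof of Proposition 4

### 1. One block

Take a block whose sources carry independent trees of depth $t$, and evaluate it with (14) and (15). Define

$$\kappa_B=\min\Big\{1,\ \lambda^\ell+\limsup_{\theta\to0}\ \sup\kappa(f)\Big\},$$

where the supremum is over all boundary values in $[0,\infty]$. We claim that for large $t$, uniformly in $\nu$ and in the connectivity up to $\gamma$,

$$\mathbb E\kappa_B\le\chi:=(\ell^4\lambda^{-3}+3)\lambda^\ell.\tag{A1}$$

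The parameter $\theta$ has two effects. First, it perturbs the odds of the sources. Their extreme values converge as $\theta\to0$ to those of Section II A, since no indeterminate form occurs.

Second, it adds $\theta$ to $m_i$ and, when $e_i=+1$, adds a constant to $1/y_i$. These are extra steps of the form (13), whose matrices are nonnegative with unit diagonal. Inserting them can only increase $a$ and $d$ in (11), so it cannot increase $\kappa$. It remains to control (13) as the sources vary over their extremal intervals.

Multiplying the matrices in (13) shows that $ad$ is a polynomial with nonnegative coefficients in the ratios $T_i/T_j$ with $o_i=+1$ and $o_j=-1$. It is at least $1$ plus the sum of these ratios. Each ratio is a sum of $(K-2)^2$ monomials.

Hence $1/(ad)$ is a continuous function of finitely many monomials on a compact cube $[0,\infty]^n$. It is uniformly continuous for the metric $|\varphi_1(z)-\varphi_1(z')|$, and there are finitely many sign patterns. By Lemma 2 and Markov's inequality, for large $t$ it varies by at most $\lambda^\ell$, except with probability at most $\lambda^\ell$. Together with Lemma 3, this gives (A1).

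Fix $\ell$ such that $((K-1)\gamma)^\ell\chi=\mu^\ell(\ell^4\lambda^{-3}+3)<1$. Then fix $t$.

### 2. Many blocks

Specify a path of length $n$ by its root, its clause indices, and the entry and exit slots of each clause. The probability that each entry slot holds the preceding variable is $N^{-n}$. Summed over all specifications, this gives at most $K((K-1)\gamma)^n$.

Condition on this linking event for one specification. The remaining slots of the path clauses are filled uniformly, subject to distinctness within a clause. The other $m-n$ clauses keep their original law.

Declare the roots *seen*, and process the blocks in order. For each block, reveal its clauses. Then explore breadth-first, among the non-path clauses, the trees of depth $t$ at its sources. Every revealed variable becomes seen.

The block *fails* if a newly revealed slot holds a seen variable, or if the exploration finds more than $D$ clauses. Here entry slots, and the slot through which a clause is found, do not count as newly revealed. On failure we stop that exploration, after revealing the offending clause. After the last block, reveal the remaining path clauses, of which there are at most $\ell+t$.

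A block is *spoiled* if a later newly revealed slot holds one of its sources or explored variables. One failure spoils at most $c_0=K\ell+K$ blocks. The final clauses spoil at most $K(\ell+t)$. Give failed and spoiled blocks the value $\kappa_B=1$. Give every other block the value defined above for its explored trees.

*Property (i).* An element deleted above a node of the expression tree is a root, an ancestor variable, or a clause containing one of these. For a block that is neither failed nor spoiled, the exploration has found every off-path clause at each variable of depth less than $t$. These clauses form disjoint trees, which meet the roots and the path only at their own sources.

So no tile is missing above depth $t$, and the recursion there is the one considered in part 1. The block ends at least $t$ steps before the truncation. Whatever happens deeper only supplies boundary values. This proves (i).

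*Property (ii).* For $n\le\delta N$, at most $O(D\delta N)$ variables and clauses are ever revealed. Given the past, the unrevealed non-path clauses are independent. Each is uniform among the tuples that avoid some subset of the seen variables.

Consequently, the number of clauses at a new variable is within $O(D\delta)+o(1)$ in total variation of ${\rm Poiss}(Km/N)$. Each newly revealed slot is equally close to a uniform variable. Its field is therefore close in law to the empirical distribution $\nu$ of the fields, and all signs are fresh.

Given $\tau>0$, choose $D$ large and then $\delta$ small. Conditionally on the past, the block then fails with probability at most $\tau$. By (A1), its value before any spoiling, restricted to success, has conditional mean at most $\chi+\tau$.

Spoiling a block raises its value by a factor of at most $\lambda^{-\ell}$. Charge these factors to the failure that causes them. Taking conditional expectations block by block gives

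$$\mathbb E\kappa(P)\le\lambda^{-\ell K(\ell+t)}\big(\chi+\tau+\tau\lambda^{-\ell c_0}\big)^{\#\text{blocks}}.$$

For small $\tau$, the last bracket is less than $((K-1)\gamma)^{-\ell}$. Summing over specifications proves (ii). ∎

## Appendix B: The SAT/UNSAT threshold

### 1. Upper bound

This is the cascade argument of [2, 3], and it holds for all $K\ge3$ and $\epsilon>0$. Let $\mu>1$. Reserve a small positive fraction of the clauses, so that the rest still have $\mu>1$.

A true literal forces the other $K-1$ literals of its clause to be false. Each of their variables then has a true literal in $\gamma\lambda$ further clauses on average. As long as $o(N)$ variables have been exposed, the cascade dominates a supercritical branching process.

Take a fresh variable. Follow the cascade of each of its two values until it dies or forces $N^{3/5}$ variables. Both cascades reach this size with probability bounded away from zero. So w.h.p. one of $\ln N$ successive trials succeeds.

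For either value of that variable, a reserved clause has two literals forced true with probability $\Omega(N^{-4/5})$. W.h.p. such a clause exists for both values, and $F$ is unsatisfiable.

### 2. Lower bound

Let $(K,\epsilon)$ be admissible and $\mu<1$. Suppose that $G$ is a minimal unsatisfiable set of clauses of $F$.

*The set $G$ is small.* Call a clause *flexible* if its depth-$t$ neighbourhood in $F$ is a tree, and the subtree at each of its variables has $R_t^->0$ and $R_t^+<\infty$. By (6), these two properties survive the removal of subtrees.

If $a\in G$ were flexible, take a solution of $G\setminus a$. Freeze it outside the interiors of the subtrees of $G$ at $a$. Each variable of $a$ can then independently take either value, so $G$ is satisfiable. Hence $G$ contains no flexible clause.

By Lemma 2, a clause fails to be flexible with probability $O(\mu^t)+o(1)$. Since $t$ is arbitrary, for each $\delta>0$ w.h.p. every such $G$ has at most $\delta N$ clauses.

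*There is no small $G$.* We extend the bicycle count of [16]. Form the incidence graph of $G$, omitting the variables that occur in only one clause of $G$. By minimality, and since $K\ge3$, it has the following properties.

- It is connected and has minimum degree at least two.
- It is not a cycle. Otherwise, make each shared variable's literal false in the next clause, and satisfy each clause with its private variables.
- A degree-two variable between two degree-two clauses has opposite signs in them. Otherwise, make both literals false and extend a solution of the other clauses.

Let $j$ be the number of edges minus the number of nodes, so that $1\le j\le K\delta N$. The graph has $b\le2j$ nodes of degree at least three, joined by $b+j$ chains.

For given endpoints, the chains with $k$ interior clauses have total expected weight at most

$$\frac CN\big((K-1)\gamma+o(1)\big)^k\lambda^{k-1}.$$

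The sum over $k$ is $O(1/N)$, because $\mu<1$. The expected number of such graphs is therefore at most

$$\sum_{b\le2j}\frac{(CN)^b}{b!}\,\frac{(Cb^2/N)^{b+j}}{(b+j)!}\le\Big(\frac{C'j}N\Big)^j.$$

For small $\delta$, the sum over $1\le j\le K\delta N$ is $O(1/N)$. Hence $F$ is w.h.p. satisfiable, and Theorem 1 follows. ∎
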